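# How Accurate Must the E Steps of Incremental EM Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed Fast Incremental EM approximates two conditional expectations per iteration, and only one of them has to be accurate. We ask how few accurate ones are enough. We keep the regularity assumptions of that algorithm, with an M step defined on the whole space. Each approximation comes with a root mean square tolerance chosen by the user, and its error is otherwise arbitrary. For $n$ examples, we give an algorithm that brings the expected squared mean field below $\epsilon$ with $O(n+\sqrt n/\epsilon)$ approximations, of which only $O(1/\epsilon)$ have a tolerance of order $\sqrt\epsilon$ or less. When tolerance $\delta$ costs $\mathsf c(\delta)\ge1$, with $\mathsf c$ non-increasing, doubling and unbounded, we determine the minimax total cost up to a constant factor. For $\mathsf c(\delta)=1+\delta^{-p}$ the critical exponent is $p=1$, where a factor $\log^{3/2}n$ appears. For Monte Carlo E steps, biased or not, whose mean square error is inversely proportional to the sample size, $O(n+\epsilon^{-2})$ draws suffice. The lower bounds concern worst-case errors and models of unrestricted dimension.

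## 1 Introduction

Maximum likelihood estimation from $n$ examples in a latent variable model leads to a non-convex problem

$$\min_\theta\ \frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\mathsf R(\theta),$$

in which each $\mathcal L_i$ is defined through an integral. An iteration of the Expectation Maximization (EM) algorithm (Dempster et al., 1977) computes one conditional expectation per example. Incremental versions, which go back to Neal and Hinton (1998), compute only a few. To reach $\epsilon$-stationarity, Fast Incremental EM (FIEM) needs $O(n+n^{2/3}/\epsilon)$ expectations (Karimi et al., 2019; Fort et al., 2021). SPIDER-EM needs $O(n+\sqrt n/\epsilon)$ (Fort et al., 2020), which is the optimal order for smooth finite sums (Fang et al., 2018; Peng et al., 2026).

In many models these expectations must themselves be approximated, by quadrature, by an iterative solver or by simulation. Section 4 of the manuscript *Fast Iterative Expectation Maximization* (2020), cited below as [FIEM], analyses the resulting Perturbed FIEM (P-FIEM). Fort and Moulines (2023) analyse a perturbed SPIDER-EM, called 3P-SPIDER, and obtain a total of $O(\sqrt n/\epsilon^2)$ Monte Carlo draws.

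The bound for P-FIEM treats the two approximations of an iteration very differently ([FIEM], Proposition 17). The one that drives the update needs a bias of order $\sqrt\epsilon$. The one that is written in the memory may have an arbitrary error of order $n^{1/3}\sqrt\epsilon$. So half of the E steps can be crude. How many of them really have to be accurate, and how should accuracy be distributed over the others?

We answer both questions up to constants, for errors of which only a mean square bound is known.

- Order $1/\epsilon$ accurate E steps are necessary and sufficient, whatever $n$ is. When $1/\epsilon$ is at least of order $\sqrt n$, a single inequality characterizes the achievable distributions of tolerances (Proposition 3).
- Let tolerance $2^\ell\sqrt\epsilon$ cost $\mathsf c_\ell$. Under a doubling condition, the minimax cost is of order
$$\Big(\sum_{\ell=0}^J(4^\ell\mathsf c_\ell)^{1/2}\Big)^2+\frac1\epsilon\Big(\sum_{\ell=0}^J(2^\ell\mathsf c_\ell)^{2/3}\Big)^{3/2},\qquad J=\lceil\log_4n\rceil$$
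(Theorem 4). For such errors, the analyses of P-FIEM and 3P-SPIDER give at best $n^{2/3}\mathsf c_0/\epsilon$ and $\sqrt n\,\mathsf c_0/\epsilon$.

Several ingredients are classical. Correcting crude measurements on a random subsample is two-phase sampling (Neyman, 1938). Iterating the correction gives multilevel Monte Carlo (Heinrich, 2001; Giles, 2015), and the first term above is its usual cost formula. Multilevel gradient methods are studied by Hu et al. (2021), and combined with SPIDER by Hu et al. (2024). These works assume a fixed hierarchy of approximations, with an unbiased estimator for each. Liu and Davanloo Tajbakhsh (2023) study stochastic gradients with a tunable bias. Hierarchies of past iterates appear in Zhou et al. (2018) and, in dyadic form, in Chen et al. (2026).

We combine a hierarchy in accuracy with a hierarchy in time, and we sample *second* differences along the path. A square function estimate in the spirit of Dorronsoro (1985) and Jones (1990) then bounds the variances of all time scales at once. This yields the exponent $2/3$. A direct sum of hard problems, one per tolerance, shows that it cannot be improved.

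## 2 Motivation

### 2.1 The problem

We minimize $F\stackrel{\rm def}=n^{-1}\sum_i\mathcal L_i+\mathsf R$ on an open set $\Theta\subseteq\mathbb R^d$, where

$$\mathcal L_i(\theta)\stackrel{\rm def}=-\log\int_{\mathsf Z}\tilde h_i(z)\exp\big(\langle s_i(z),\phi(\theta)\rangle-\psi_i(\theta)\big)\,\mu(\mathrm dz),$$

and $s_i,\phi$ take values in $\mathbb R^q$. Let $\bar s_i(\theta)$ be the mean of $s_i$ under the probability distribution proportional to the integrand, and set $\bar s\stackrel{\rm def}=n^{-1}\sum_i\bar s_i$.

**H1.** The quantities $\mathcal L_i(\theta)$ and $\bar s_i(\theta)$ are finite. For every $s\in\mathbb R^q$, the function $n^{-1}\sum_i\psi_i-\langle s,\phi\rangle+\mathsf R$ has a unique minimizer $\mathsf T(s)$.

The mean field and the Lyapunov function of EM are

$$h(s)\stackrel{\rm def}=\bar s\circ\mathsf T(s)-s,\qquad V\stackrel{\rm def}=F\circ\mathsf T .$$

**H2.**
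1. $V$ is bounded below and differentiable, and its gradient $\dot V$ is $L_{\dot V}$-Lipschitz.
2. $\dot V(s)=-B(s)h(s)$, where $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.
3. Each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz. We set $L^2\stackrel{\rm def}=n^{-1}\sum_iL_i^2$.

This is the setting of [FIEM] (see its H4 and Lemma 11), with statistic space $\mathbb R^q$. The dispersion of the $\bar s_i$ over $i$ is not assumed to be bounded.

### 2.2 Perturbed E steps

A *call* specifies an index $i$, a parameter $\theta$ and a *tolerance* $\delta>0$.

**H3.** The call returns $\bar s_i(\theta)+\eta$, where $\mathbb E[\|\eta\|^2\mid\text{past}]\le\delta^2$. Random draws made afterwards by the algorithm are independent of all the answers received so far.

The errors may be biased, and may depend on everything that happened before. Two calls at nearby parameters need not have similar errors.

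The memory of P-FIEM tolerates large errors because they are fixed *before* the next index is drawn. The random draw turns any such error into a centered noise. We will use this mechanism repeatedly: compute crude values first, and only then choose at random the ones to be recomputed more accurately. We call this an *audit*.

### 2.3 The audited incremental EM algorithm

Set $J\stackrel{\rm def}=\lceil\log_4n\rceil$. The *rank* of an iteration $k\ge0$ is the largest $j\le J$ such that $2^j$ divides $k$. The algorithm produces iterates $\widehat S^k$ and estimates $\widetilde S^k$ of $\bar s\circ\mathsf T(\widehat S^k)$. For $k<0$, both are equal to their values at $k=0$.

Write $g_i(k)\stackrel{\rm def}=\bar s_i\circ\mathsf T(\widehat S^k)$. When $k$ has rank $j<J$, define

$$P_k\stackrel{\rm def}=\tfrac32\widetilde S^{k-2^j}-\tfrac12\widetilde S^{k-3\cdot2^j},\qquad d_{k,i}\stackrel{\rm def}=g_i(k)-\tfrac32g_i(k-2^j)+\tfrac12g_i(k-3\cdot2^j).\tag{1}$$

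Thus $P_k$ is a linear extrapolation from two iterations of higher rank, and $d_{k,i}$ is what this extrapolation misses for example $i$. When $k$ has rank $J$, set $P_k\stackrel{\rm def}=0$ and $d_{k,i}\stackrel{\rm def}=g_i(k)$. To *evaluate $d_{k,i}$ at tolerance $\delta$* is to replace each $g_i$ in its definition with a new call at that tolerance.

A sequence $\tau_0,\dots,\tau_J$ is called *regular* if

$$\tau_0=1,\qquad\tau_\ell\ge2^\ell,\qquad2^{3/4}\le\tau_{\ell+1}/\tau_\ell\le2^{5/4}.$$

Given a unit $u>0$, it assigns the time scale $\tau_\ell$ to the tolerance $2^\ell u$. Let $\ell_j\stackrel{\rm def}=\min\{\ell:\tau_\ell\ge2^j\}$. Then

$$2^j\le\tau_{\ell_j}\le2^{j+5/4},\qquad4j/5\le\ell_j\le j,\tag{2}$$

so that $j\mapsto\ell_j$ takes each value at most twice. At an iteration $k$ of rank $j$, the number of audit rounds and their sizes are

$$\begin{aligned}R_k&\stackrel{\rm def}=\ell_j+\lceil2\log_2(j+1)\rceil,&b_{k,r}&\stackrel{\rm def}=\lceil4^j3^{-r}\rceil&&(k\ge1),\\R_0&\stackrel{\rm def}=\ell_J,&b_{0,r}&\stackrel{\rm def}=\lceil\tau_{\ell_J-r}^2\rceil .\end{aligned}$$

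> **Data:** $K_{\max}\ge1$, $\widehat S^0\in\mathbb R^q$, $\gamma>0$, $u>0$, a regular sequence $\tau$.
> **Result:** $\widehat S^k$, $k=0,\dots,K_{\max}$.
>
> For $k=0,\dots,K_{\max}-1$, with $j$ the rank of $k$:
> 1. If $j=J$, list $0$ is $(1,\dots,n)$. Otherwise it consists of $4^j$ independent uniform indices.
> 2. For each entry $i$ of list $0$, evaluate $d_{k,i}$ at tolerance $2^{\ell_j}u$. Let $\widehat d_k$ be the average of the results.
> 3. For $r=1,\dots,R_k$, form list $r$ by drawing $b_{k,r}$ entries of list $r-1$ uniformly with replacement. Evaluate them again at tolerance $2^{\ell_j-r}u$. Add to $\widehat d_k$ the average, over list $r$, of the new value minus the value obtained in round $r-1$.
> 4. Set $\widetilde S^k=P_k+\widehat d_k$ and $\widehat S^{k+1}=\widehat S^k+\gamma(\widetilde S^k-\widehat S^k)$.
>
> **Algorithm 1:** Audited incremental EM.

Each iteration requires one new M step, since the other parameters in (1) were computed earlier.

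## 3 Error rates and optimal cost

### 3.1 Error rates: a general result

The algorithm is stopped at a time $K$ that is uniform on $\{0,\dots,K_{\max}-1\}$ and independent of the run.

**Theorem 1.** *Assume H1, H2 and H3. There is an absolute constant $C$ such that, if $\gamma L_{\dot V}+C\gamma^2L^2v_{\max}\le v_{\min}$, then*

$$\mathbb E\big[\|h(\widehat S^K)\|^2\big]\le\frac{2\,(V(\widehat S^0)-\inf V)}{\gamma v_{\min}K_{\max}}+C\,\frac{v_{\max}}{v_{\min}}\,u^2\,\Xi,\qquad\Xi\stackrel{\rm def}=\sum_{\ell=0}^J\frac{4^\ell}{\tau_\ell^2}.$$

*The calls made by Algorithm 1 consist of*
1. *at most $C\tau_\ell(\tau_\ell+K_{\max})$ calls at tolerance $2^\ell u$, for each $0\le\ell\le\ell_J$;*
2. *at most $CK_{\max}\exp(-2^{m/2}/10)$ calls at tolerance $2^{-m}u$, for each $m\ge1$.*

*Sketch of proof.* The audits make the error of $\widehat d_k$ centered, apart from the error of the last round (Lemma 5). An error made at rank $j$ contributes at most $O(2^j)$ times its square to the total squared error of the estimates $\widetilde S^k$ (Lemma 6). Since list $0$ has $4^j$ entries, the choice of the examples contributes a weighted sum of the terms $2^{-j}\|d_{k,i}\|^2$. Lemma 7 bounds this sum, over all ranks together, by the squared increments of the path. These are absorbed by the decrease of $V$. Section 4.1 gives the details. □

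Suppose that $n^{-1}\sum_i\|\bar s_i-\bar s\|^2\le\varsigma^2$ everywhere. One may then take any $J$ with $4^J\ge\varsigma^2/u^2$, and use $4^J$ random indices at rank $J$ too. This adds at most $u^2$ to the variance in Lemma 5 at that rank. Theorem 1 therefore still holds, with no dependence on $n$.

### 3.2 A lower bound

Fix $\kappa\ge3/2$. Let $\mathcal M(n,\Delta)$ be the class of models with $n$ examples, of any dimension, together with starting points, that satisfy H1, H2 and

$$L\le\kappa,\qquad v_{\max}\le\kappa v_{\min},\qquad L_{\dot V}\le\kappa v_{\min},\qquad V(\widehat S^0)-\inf V\le v_{\min}\Delta .$$

An algorithm knows $n,\Delta,\epsilon,\widehat S^0,\phi,\psi_i,\mathsf R$, and learns about the examples only through calls. It may be randomized, and may choose indices, parameters and tolerances adaptively. We call it *admissible* if it satisfies two conditions.

- Its number of calls is bounded, and its tolerances are bounded away from zero, uniformly over the class.
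- Its output $\widehat S$ satisfies $\mathbb E[\|h(\widehat S)\|^2]\le\epsilon$ for every model in the class and all errors satisfying H3.

**Theorem 2.** *There are absolute constants $c_0>0$ and $C_0,C_1\ge1$ with the following property. Let $\Delta\ge C_1\epsilon$, and let $a_0,\dots,a_J>0$ satisfy $\sum_\ell a_\ell^2=1$. Set $t_\ell\stackrel{\rm def}=2^\ell/a_\ell$ and*

$$N_\ell\stackrel{\rm def}=\text{the number of calls with tolerance at most }C_02^\ell\sqrt\epsilon .$$

*For every admissible algorithm, there are a model in $\mathcal M(n,\Delta)$ and errors satisfying H3 such that, with positive probability, the set*

$$\mathcal G\stackrel{\rm def}=\{\ell:N_\ell\ge c_0\,t_\ell(t_\ell+\Delta/\epsilon)\}$$

*satisfies $\sum_{\ell\in\mathcal G}a_\ell^2\ge1/2$.*

The hard models have a Gaussian latent variable with mean $\theta$, as in the logistic example of [FIEM]. Their dimension and their prior precision are large. The errors are chosen adversarially within the tolerance. The theorem therefore does not constrain methods that know more about the errors than H3.

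### 3.3 The optimal distribution of the tolerances

In the next statement, $C$ and $c$ are positive constants depending only on $\kappa$.

**Proposition 3** (following Theorems 1 and 2). *Let $\Delta\ge C_1\epsilon$.*

1. *Algorithm 1 can be tuned to be admissible with at most $C\Delta/\epsilon$ M steps, at most $C(n+\sqrt n\Delta/\epsilon)$ calls, and $N_0\le C\Delta/\epsilon$.*
2. *For positive budgets $\bar N_0,\dots,\bar N_J$, set*
$$\Sigma\stackrel{\rm def}=\sum_{\ell=0}^J\Big(\frac{2^\ell\Delta}{\epsilon\bar N_\ell}\Big)^2 .$$
*If an admissible algorithm always has $N_\ell\le\bar N_\ell$ for all $\ell$, then $\Sigma\le c_0^{-2}$. Conversely, if $\Sigma\le c$ and $\Delta/\epsilon\ge\sqrt n$, then Algorithm 1 can be tuned to be such an algorithm.*

In particular, the order of $N_0$ in item 1 is optimal. When $\Delta/\epsilon\ge\sqrt n$, the least budget for any single $N_\ell$ is of order $2^\ell\Delta/\epsilon$. These budgets cannot all be met together: the smallest common factor by which they must be enlarged is of order $\sqrt{J+1}$.

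### 3.4 The optimal cost

We now charge $\mathsf c(\delta)$ for a call at tolerance $\delta$.

**H4.** The function $\mathsf c:(0,\infty)\to[1,\infty)$ is non-increasing and unbounded. There is $\Gamma$ such that $\mathsf c(\delta/2)\le\Gamma\,\mathsf c(\delta)$ for all $\delta$.

Let $\mathcal C(n,\Delta,\epsilon)$ be the infimum, over admissible algorithms, of the worst-case total cost. By H4, an algorithm with a finite worst-case cost automatically satisfies the first admissibility condition.

**Theorem 4.** *Assume H4, and set $\mathsf c_\ell\stackrel{\rm def}=\mathsf c(2^\ell\sqrt\epsilon)$. For all $n\ge1$ and $\Delta\ge C_1\epsilon$,*

$$\mathcal C(n,\Delta,\epsilon)\asymp\mathsf C_{\rm init}+\frac\Delta\epsilon\,\mathsf C_{\rm iter},$$

*where*

$$\mathsf C_{\rm init}\stackrel{\rm def}=\Big(\sum_{\ell=0}^J(4^\ell\mathsf c_\ell)^{1/2}\Big)^2,\qquad\mathsf C_{\rm iter}\stackrel{\rm def}=\Big(\sum_{\ell=0}^J(2^\ell\mathsf c_\ell)^{2/3}\Big)^{3/2}.$$

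*The implied constants depend only on $\kappa$ and $\Gamma$. Algorithm 1 attains the upper bound.*

**Polynomial costs.** Let $\mathsf c(\delta)=1+(\sigma/\delta)^p$, $x\stackrel{\rm def}=(\sigma/\sqrt\epsilon)^p$ and $n\ge2$. Summing the geometric series gives the following orders, for fixed $p$.

| | $\mathsf C_{\rm init}$ | $\mathsf C_{\rm iter}$ |
|---|---|---|
| $0<p<1$ | $n+x\,n^{1-p/2}$ | $\sqrt n+x\,n^{(1-p)/2}$ |
| $p=1$ | $n+x\sqrt n$ | $\sqrt n+x\log^{3/2}n$ |
| $1<p<2$ | $n+x\,n^{1-p/2}$ | $\sqrt n+x$ |
| $p=2$ | $n+x\log^2n$ | $\sqrt n+x$ |
| $p>2$ | $n+x$ | $\sqrt n+x$ |

Making $\sqrt n$ accurate calls per iteration would cost $\sqrt n\,(1+x)$. For $p>1$, the price of the large data set and the price of the intractable integral add instead of multiplying.

**Monte Carlo approximations.** Suppose that $m$ draws give a mean square error at most $\sigma^2/m$, as in H5 of [FIEM]. This is the case $p=2$. For fixed $\sigma$ and $\Delta$, Algorithm 1 uses $O(n+\epsilon^{-2})$ draws, with no separate condition on the bias. The table compares this with the counts that follow from [FIEM, Section 4.4] and from Fort and Moulines (2023).

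| Method | Draws | At $\epsilon=n^{-1/2}$ |
|---|---|---|
| 3P-SPIDER | $n+\sqrt n\,\epsilon^{-2}$ | $n^{3/2}$ |
| P-FIEM, bias $O(1/m)$ | $n+n^{2/3}\epsilon^{-3/2}+\epsilon^{-2}$ | $n^{17/12}$ |
| P-FIEM, no bias | $n+n^{2/3}\epsilon^{-1}+\epsilon^{-2}$ | $n^{7/6}$ |
| Algorithm 1 | $n+\epsilon^{-2}$ | $n$ |

## 4 Proofs

In Sections 4.1 and 4.2, $C$ is an absolute constant that may change from line to line. The lemmas are in Section 4.5.

### 4.1 Proof of Theorem 1

**Step 1: the estimation error.** Define

$$e_k\stackrel{\rm def}=\widetilde S^k-\bar s\circ\mathsf T(\widehat S^k),\qquad\xi_k\stackrel{\rm def}=\widehat d_k-\frac1n\sum_id_{k,i},\qquad H_k\stackrel{\rm def}=\widetilde S^k-\widehat S^k .$$

Then $e_k=e_0$ for $k<0$. By (1), for $k\ge0$ of rank $j$,

$$e_k=\begin{cases}\xi_k&\text{if }j=J,\\ \xi_k+\frac32e_{k-2^j}-\frac12e_{k-3\cdot2^j}&\text{if }j<J.\end{cases}\tag{3}$$

This recursion is linear, with deterministic scalar coefficients. Write $\xi_k=\zeta_k+\beta_k$ as in Lemma 5, and $e=e^\zeta+e^\beta$ accordingly. Below, sums over $k$ run from $0$ to $K_{\max}-1$. Let $\mathcal K_j$ be the set of positive $k<K_{\max}$ of rank $j$, so that $|\mathcal K_j|\le2^{-j}K_{\max}$.

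The $\zeta_k$ are martingale increments, hence orthogonal. Applying Lemma 6 to each of them separately, and then Lemma 5,

$$\begin{aligned}\sum_k\mathbb E\|e_k^\zeta\|^2&\le192K_{\max}\,\mathbb E\|\zeta_0\|^2+64\sum_{j=0}^J2^j\sum_{k\in\mathcal K_j}\mathbb E\|\zeta_k\|^2\\&\le\frac{64}n\sum_{i=1}^n\mathbb E\Big[\sum_{j<J}2^{-j}\sum_{k\in\mathcal K_j}\|d_{k,i}\|^2\Big]+CK_{\max}u^2\Big(\Xi+\sum_{j=0}^J4^{\ell_j-j}\Big).\end{aligned}$$

By (2), $\sum_j4^{\ell_j-j}\le2^{7/2}\,\Xi$. Apply Lemma 7 to each path $g_i$, held constant after time $K_{\max}$. Since $\|g_i(k+1)-g_i(k)\|\le L_i\gamma\|H_k\|$, the first term is at most $CL^2\gamma^2\sum_k\mathbb E\|H_k\|^2$.

For $e^\beta$, split $\beta$ according to $\{0\},\mathcal K_0,\dots,\mathcal K_J$. The Minkowski inequality and Lemmas 5 and 6 give

$$\Big(\sum_k\mathbb E\|e_k^\beta\|^2\Big)^{1/2}\le3u\sqrt{192K_{\max}}+\sum_{j=0}^J8\sqrt{2^j|\mathcal K_j|}\,\frac{3u}{(j+1)^2}\le Cu\sqrt{K_{\max}} .$$

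Since $\Xi\ge1$, we conclude that

$$\sum_k\mathbb E\|e_k\|^2\le CL^2\gamma^2\sum_k\mathbb E\|H_k\|^2+CK_{\max}u^2\Xi .\tag{4}$$

**Step 2: descent.** Write $h_k=h(\widehat S^k)$ and $B_k=B(\widehat S^k)$. Since $H_k=h_k+e_k$,

$$2\langle B_kh_k,H_k\rangle=\langle B_kh_k,h_k\rangle+\langle B_kH_k,H_k\rangle-\langle B_ke_k,e_k\rangle .$$

Together with H2, this gives

$$\frac2\gamma\big(V(\widehat S^{k+1})-V(\widehat S^k)\big)\le-v_{\min}\|h_k\|^2-(v_{\min}-\gamma L_{\dot V})\|H_k\|^2+v_{\max}\|e_k\|^2 .$$

Sum over $k$, take expectations and insert (4). All second moments are finite, by induction on $k$. The condition on $\gamma$ makes the coefficient of $\sum_k\mathbb E\|H_k\|^2$ non-positive, and the error bound follows.

**Step 3: the number of calls.** An evaluation uses at most three calls. Let $0\le\ell\le\ell_J$. Iteration $0$ makes at most $\lceil\tau_\ell^2\rceil$ calls at tolerance $2^\ell u$, because $n\le4^J\le\tau_{\ell_J}^2$. The other iterations make at most

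$$3K_{\max}\sum_{j:\ \ell_j\ge\ell}\big(2^j3^{\ell-\ell_j}+2^{-j}\big)$$

such calls. We have $2^j\le\tau_{\ell_j}\le\tau_\ell2^{5(\ell_j-\ell)/4}$ and $2^{5/4}<3$. The sum is therefore at most $C\tau_\ell$, which proves item 1.

The tolerance $2^{-m}u$ is used only at iterations $k\ge1$ whose rank satisfies $j+1>2^{(m-1)/2}$. Since $\ell_j\ge4j/5$, rank $j$ contributes at most

$$3K_{\max}(2^j3^{-\ell_j}+2^{-j})\le6K_{\max}2^{-j/4}$$

calls. Summing over these ranks proves item 2. □

### 4.2 Proof of Theorem 2

We build one block of coordinates per tolerance. A block is a chain of hidden directions, as in Carmon et al. (2020). Each direction is spread over the examples, an idea used by Peng et al. (2026) and Wu et al. (2026).

**Step 1: one block.** Let $1\le m\le n$ and $M\ge1$ be integers. Split the examples into $m$ classes whose sizes differ by at most one. Let $\iota(i)$ be the class of $i$, and let $\varpi_1,\dots,\varpi_m$ be the proportions of the classes. Then $\varpi_\iota\le2/m$ and $1/m\le\sum_\iota\varpi_\iota^2\le2/m$.

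Draw independent vectors $G_{t,\iota}\sim\mathcal N_D(0,\mathrm I/D)$ for $t\le M$ and $\iota\le m$. Set

$$\bar G_t\stackrel{\rm def}=\sum_\iota\varpi_\iota G_{t,\iota},\qquad U_t\stackrel{\rm def}=\bar G_t/\|\bar G_t\|,\qquad\omega\stackrel{\rm def}=\frac1{2\sqrt m}.$$

As $D\to\infty$, the Gram matrix of the $G_{t,\iota}$ tends to the identity in probability. Hence, with probability tending to one,

$$\|G_{t,\iota}\|\le2,\qquad\omega\le\|\bar G_t\|\le4\omega\qquad\text{for all }t,\iota.\tag{5}$$

Let $\rho(z)\stackrel{\rm def}=z/\sqrt{1+\|z\|^2}$. Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $z=(z_1,\dots,z_M)\in(\mathbb R^D)^M$, put $y_0=1$ and $y_t=\langle U_t,\rho(z_t)\rangle$. A *chain block* consists of the functions

$$f_i(z)\stackrel{\rm def}=\frac\omega8\|z\|^2-\sum_{t=1}^M\chi(y_{t-1})\big(\langle G_{t,\iota(i)},\rho(z_t)\rangle+4\omega\big).\tag{6}$$

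A *quadratic block* has $M=1$ and $f_i(z)\stackrel{\rm def}=\|z\|^2/2-\langle G_{1,\iota(i)},z\rangle$. In both cases let $f=n^{-1}\sum_if_i$. Under (5), there is an absolute constant $C_\star\ge1$ such that the following hold.

- **(a)** Each $\nabla f_i$ is $C_\star$-Lipschitz.
- **(b)** Deleting one scalar product $\langle G_{t,\iota(i)},\cdot\rangle$ from $f_i$ changes its gradient by at most $C_\star$.
- **(c)** $f(0)-\inf f$ is at most $8\omega M$ for a chain block, and at most $8\omega^2$ for a quadratic block.
- **(d)** If $|\langle U_M,z_M\rangle|\le\|z_M\|/4$, then $\|\nabla f(z)\|\ge\omega/8$.

The map $\rho$ and its first two derivatives are bounded independently of $D$, and each $z_t$ enters at most two terms of the sum in (6). This gives (a) and (b). Item (c) follows from (5).

For a quadratic block, $\nabla f(z)=z-\bar G_1$, and (d) follows from the bound on the angle between the two vectors. For a chain block, we have $y_M<1/2$. Let $t$ be the first index with $y_t<1/2$. Then $\chi(y_{t-1})=1$. Moreover $\chi'\ge0$, and $\langle\bar G_{t+1},\rho(z_{t+1})\rangle+4\omega\ge0$ if $t<M$. Therefore

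$$\nabla_{z_t}f=\omega\,(z_t/4-\alpha\nabla y_t)\qquad\text{for some }\alpha\ge1,$$

and Lemma 8 gives (d).

**Step 2: the direct sum.** Keep the levels $\Lambda\stackrel{\rm def}=\{\ell:a_\ell\ge2^{\ell-J}/4\}$. The other levels have total weight $\sum a_\ell^2\le1/12$. For $\ell\in\Lambda$ we have $1\le t_\ell\le8\sqrt n$. Hence $m_\ell\stackrel{\rm def}=\min(n,\lceil t_\ell^2\rceil)$ satisfies

$$t_\ell^2/64\le m_\ell\le2t_\ell^2 .$$

Let $M_\ell\stackrel{\rm def}=\lfloor\Delta/(C_1\epsilon t_\ell)\rfloor$. At level $\ell$, take a block $f_i^{(\ell)}$ with $m_\ell$ classes. It is a chain of length $M_\ell$ if $M_\ell\ge1$, and it is quadratic otherwise. The blocks are independent. With $C_0\stackrel{\rm def}=300C_\star$ and $\lambda_\ell\stackrel{\rm def}=C_02^\ell\sqrt\epsilon$, define

$$\mathsf f_i(\theta)\stackrel{\rm def}=\sum_{\ell\in\Lambda}\frac{\lambda_\ell^2}{2C_\star}f_i^{(\ell)}(\theta_\ell/\lambda_\ell),\qquad\theta=(\theta_\ell)_{\ell\in\Lambda},\qquad\mathsf f\stackrel{\rm def}=\frac1n\sum_i\mathsf f_i .$$

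By (a), $\nabla\mathsf f_i$ is $1/2$-Lipschitz. Note that $\lambda_\ell=C_0a_\ell t_\ell\sqrt\epsilon$. By (c), level $\ell$ contributes to $\mathsf f(0)-\inf\mathsf f$ at most $Ca_\ell^2\epsilon t_\ell M_\ell$ if it is a chain, and at most $Ca_\ell^2\epsilon$ otherwise. Both are at most $Ca_\ell^2\Delta/C_1$. We fix $C_1$ so large that $\mathsf f(0)-\inf\mathsf f\le\Delta/2$.

Let $\delta_{\min}>0$ be a lower bound on the tolerances of the algorithm. Apply Lemma 9 with $v$ deterministic and large enough, given $D$. Under (5), this yields a model in $\mathcal M(n,\Delta)$, started at $0$, with $\mathsf T(s)=s$ and

$$\|\bar s_i(\theta)-\theta+\nabla\mathsf f_i(\theta)\|\le\tfrac13\min(\delta_{\min},\sqrt\epsilon)\qquad\text{for all }i,\theta.\tag{7}$$

The functions $\phi,\psi_i,\mathsf R$ do not depend on the Gaussian vectors.

**Step 3: a simulated run.** Say that a call is *fine* for level $\ell$ if its tolerance is at most $\lambda_\ell$. Each block starts in stage $1$, and moves to the next stage after every $\lceil m_\ell/100\rceil$ fine calls. It is *finished* once it has left its last stage.

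A call $(i,\theta,\delta)$ is answered with $\theta$ minus the gradient of a modified $\mathsf f_i$. Finished blocks are not modified. In an unfinished block in stage $t$, the terms of index larger than $t$ are deleted. If the call is not fine for this block, the scalar product with $G_{t,\iota(i)}$ is deleted as well. Thus the answer reads the vectors of earlier stages and, for a fine call only, one vector of stage $t$.

Let $\mathcal E$ be the following event: (5) holds in every block, and for every call and for the output, in every unfinished block,

$$|\langle U_s,z_s\rangle|\le\|z_s\|/4\qquad\text{for all }s\ge t,\tag{8}$$

where $t$ is the current stage and $z=\theta_\ell/\lambda_\ell$. We claim that $\mathbb P(\mathcal E)\to1$ as $D\to\infty$.

Indeed, when $z$ is chosen, fewer than $m/100$ of the vectors $G_{s,\iota}$ have been read. By the convergence of the Gram matrix, their contribution to $\bar G_s$ has norm at most

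$$(1+o(1))\Big(\frac m{100}\cdot\frac4{m^2}\Big)^{1/2}=\frac{1+o(1)}{5\sqrt m}.$$

Given all the vectors already read and the randomness of the algorithm, the unread vectors are still independent Gaussians. For $z_s\neq0$, their contribution to $\langle\bar G_s,z_s\rangle/\|z_s\|$ is centered, with variance at most $1/D$. Finally $\|\bar G_s\|\ge(1-o(1))/\sqrt m$. The numbers of calls, blocks and stages are bounded independently of $D$, so a union bound proves the claim.

Take $D$ such that $\mathbb P(\mathcal E)\ge1/2$. By Fubini's theorem we can fix the Gaussian vectors so that (5) holds and $\mathcal E$ has probability at least $1/2$ over the randomness of the algorithm. This fixes the model.

**Step 4: the errors.** In the real run, a call receives the simulated answer if that answer is within $\delta$ of $\bar s_i(\theta)$, and receives $\bar s_i(\theta)$ otherwise. Then H3 holds.

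On $\mathcal E$, (8) gives $y_s<1/4$ for all $s\ge t$. The deleted terms of index larger than $t$ therefore vanish near the point of the call. By (b) and (7), the simulated answer has an error at most

$$\frac12\Big(\sum_{\ell:\ \lambda_\ell<\delta}\lambda_\ell^2\Big)^{1/2}+\frac\delta3\le\frac\delta{\sqrt3}+\frac\delta3<\delta .$$

So the real and simulated runs coincide on $\mathcal E$.

**Step 5: conclusion.** Finishing block $\ell$ takes at least $\max(1,M_\ell)\,m_\ell/100$ fine calls. This is at least $c_0t_\ell(t_\ell+\Delta/\epsilon)$ for an absolute $c_0>0$. Hence no block in $\Lambda\setminus\mathcal G$ is finished. On $\mathcal E$, by (d), the gradient of $\mathsf f$ at the output has in each such block a component of norm at least

$$\frac{\lambda_\ell}{2C_\star}\cdot\frac1{16\sqrt{m_\ell}}\ge6a_\ell\sqrt\epsilon .$$

Suppose that $\sum_{\ell\in\mathcal G}a_\ell^2<1/2$ almost surely. Then $\sum_{\ell\in\Lambda\setminus\mathcal G}a_\ell^2\ge1/3$, so $\|\nabla\mathsf f(\widehat S)\|^2\ge12\epsilon$ on $\mathcal E$. By (7), $\|h(\widehat S)\|\ge3\sqrt\epsilon$ on $\mathcal E$. Therefore $\mathbb E\|h(\widehat S)\|^2\ge9\epsilon/2$, which contradicts admissibility. □

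### 4.3 Proof of Proposition 3

**Tuning.** Let $a_\ell>0$ satisfy $\sum a_\ell^2\le1$, and set

$$\tilde a_\ell\stackrel{\rm def}=\max\Big\{2^{-\ell/4},\ \max_{\ell'}a_{\ell'}2^{-|\ell-\ell'|/4}\Big\},\qquad\tau_\ell\stackrel{\rm def}=2^\ell/\tilde a_\ell .$$

We have $\tilde a_0=1$ and $a_\ell\le\tilde a_\ell\le1$, and consecutive ratios of $\tilde a$ lie in $[2^{-1/4},2^{1/4}]$. Hence $\tau$ is regular and $\tau_\ell\le2^\ell/a_\ell$. Bounding each squared maximum by a sum of squares gives $\Xi=\sum\tilde a_\ell^2\le10$.

Choose $\gamma$, depending only on $\kappa$, as required by Theorem 1. Take $K_{\max}=\lceil4\Delta/(\gamma\epsilon)\rceil$ and $u=C_02^{-\ell_\star}\sqrt\epsilon$, where $\ell_\star$ is a large integer depending only on $\kappa$. Both terms in Theorem 1 are then at most $\epsilon/2$, so the algorithm is admissible.

The sequence $\tau$ grows geometrically, and $\tau_{\ell_J}\le5\sqrt n$. Summing the counts of Theorem 1 shows that there are at most $C(n+\sqrt n\Delta/\epsilon)$ calls in all. Summing them up to level $\min(\ell+\ell_\star,\ell_J)$ gives

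$$N_\ell\le C\,\bar\tau_\ell\,(\bar\tau_\ell+\Delta/\epsilon),\qquad\bar\tau_\ell\stackrel{\rm def}=\min(\tau_\ell,\sqrt n).\tag{9}$$

Since $\tau_0=1$, item 1 follows.

**Budgets.** Take $a_\ell=2^\ell\Delta/(\epsilon\bar N_\ell\sqrt\Sigma)$. Then $\sum a_\ell^2=1$ and $(2^\ell/a_\ell)\Delta/\epsilon=\sqrt\Sigma\,\bar N_\ell$. By Theorem 2, any admissible algorithm has $N_\ell\ge c_0\sqrt\Sigma\,\bar N_\ell$ for some $\ell$ on some run. If it respects the budgets, then $\Sigma\le c_0^{-2}$.

Conversely, when $\Delta/\epsilon\ge\sqrt n$, (9) gives $N_\ell\le2C\sqrt\Sigma\,\bar N_\ell$. This is at most $\bar N_\ell$ when $\Sigma$ is small enough. □

### 4.4 Proof of Theorem 4

Define two families of weights, each with squares summing to one, by

$$(a_\ell')^2\propto(4^\ell\mathsf c_\ell)^{1/2},\qquad(a_\ell'')^2\propto(2^\ell\mathsf c_\ell)^{2/3}.$$

With $t_\ell'=2^\ell/a_\ell'$ and $t_\ell''=2^\ell/a_\ell''$, direct computation gives

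$$(t_\ell')^2\,\mathsf c_\ell=(a_\ell')^2\,\mathsf C_{\rm init},\qquad t_\ell''\,\mathsf c_\ell=(a_\ell'')^2\,\mathsf C_{\rm iter}.\tag{10}$$

**Upper bound.** Use the tuning of Section 4.3 with $a_\ell^2=((a_\ell')^2+(a_\ell'')^2)/2$. Then $\tau_\ell\le\sqrt2\min(t_\ell',t_\ell'')$. By Theorem 1 and H4, the cost is at most a constant times

$$\sum_{\ell=0}^J\tau_\ell\Big(\tau_\ell+\frac\Delta\epsilon\Big)\mathsf c_\ell+\frac\Delta\epsilon\,\mathsf c_0\sum_{m\ge1}\Gamma^me^{-2^{m/2}/10}.$$

The last series converges, and $\mathsf c_0\le\mathsf C_{\rm iter}$. The upper bound follows from (10).

**Lower bound.** Apply Theorem 2 twice: with $a=a'$ and $\nu_\ell\stackrel{\rm def}=c_0(t_\ell')^2$, then with $a=a''$ and $\nu_\ell\stackrel{\rm def}=c_0t_\ell''\Delta/\epsilon$. These two sequences $\nu$ are proportional to $2^\ell\mathsf c_\ell^{-1/2}$ and to $2^{2\ell/3}\mathsf c_\ell^{-1/3}$. Since $\mathsf c$ is non-increasing, $\nu_{\ell+1}\ge2^{2/3}\nu_\ell$ in both cases.

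Sort the calls by increasing tolerance, and let $\varphi(x)$ be the cost of call number $\lceil x\rceil$. For $\ell\in\mathcal G$ we have $\varphi\ge\mathsf c(C_02^\ell\sqrt\epsilon)$ on $(0,\nu_\ell]$. The intervals $(2^{-2/3}\nu_\ell,\nu_\ell]$ are disjoint, so the total cost satisfies

$$\int\varphi\ \ge\ \frac13\sum_{\ell\in\mathcal G}\nu_\ell\,\mathsf c(C_02^\ell\sqrt\epsilon)\ \ge\ \frac13\,\Gamma^{-\lceil\log_2C_0\rceil}\sum_{\ell\in\mathcal G}\nu_\ell\mathsf c_\ell .$$

By (10), on the event given by Theorem 2, the last sum is at least $c_0\mathsf C_{\rm init}/2$ in the first case and at least $c_0(\Delta/\epsilon)\mathsf C_{\rm iter}/2$ in the second. The worst-case cost exceeds both bounds, hence their average. □

### 4.5 Auxiliary results

Let $\mathcal F_k$ be the $\sigma$-field of all draws and answers before iteration $k$.

**Lemma 5.** *Assume H1, H2 and H3. Then $\xi_k=\zeta_k+\beta_k$, where $\zeta_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[\zeta_k\mid\mathcal F_k]=0$. For $k\ge1$ of rank $j$,*

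$$\mathbb E\|\zeta_k\|^2\le\frac{\mathbb 1_{j<J}}{4^jn}\sum_i\mathbb E\|d_{k,i}\|^2+108\cdot4^{\ell_j-j}u^2,\qquad\mathbb E\|\beta_k\|^2\le\frac{9u^2}{(j+1)^4}.$$

*Moreover $\mathbb E\|\zeta_0\|^2\le36u^2\Xi$ and $\mathbb E\|\beta_0\|^2\le9u^2$.*

*Proof.* The coefficients in (1) have absolute sum $3$. An evaluation in round $r$ thus has mean square error at most $9\cdot4^{\ell_j-r}u^2$.

Let $\bar\eta_r$ be the average error of round $r$. For $r\ge1$, let $\hat\eta_{r-1}$ be the average of the round $r-1$ errors over the entries drawn for list $r$. Let $\bar d$ be the average of the exact $d_{k,i}$ over list $0$. The exact values cancel in every correction, so $\widehat d_k=\bar d+\bar\eta_0+\sum_{r\ge1}(\bar\eta_r-\hat\eta_{r-1})$. Regrouping,

$$\xi_k=\underbrace{\Big(\bar d-\frac1n\sum_id_{k,i}\Big)+\sum_{r=1}^{R_k}(\bar\eta_{r-1}-\hat\eta_{r-1})}_{\zeta_k}+\underbrace{\bar\eta_{R_k}}_{\beta_k}.$$

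The $d_{k,i}$ are $\mathcal F_k$-measurable, and list $r$ is drawn after the answers of round $r-1$. Each term of $\zeta_k$ is therefore centered given all that precedes its draw, and the terms are orthogonal.

The first term vanishes when $j=J$. Otherwise it is the error of a mean of $4^j$ independent draws. Term $r$ has second moment at most $36\cdot4^{\ell_j-r}u^2/b_{k,r}$. Insert the values of $b_{k,r}$ and sum over $r$, using $\sum_{r\ge1}(3/4)^r=3$ when $k\ge1$. Finally, the last tolerance is at most $u/(j+1)^2$ when $k\ge1$, and equals $u$ when $k=0$. □

The next lemma is a stability bound for a prediction scheme of the kind studied by Harten (1996).

**Lemma 6.** *Let $e$ solve (3), with $e_k=e_0$ for $k<0$.*
1. *If $\xi$ is supported on $\mathcal K_j$, then $\sum_{k<K_{\max}}\|e_k\|^2\le64\cdot2^j\sum_k\|\xi_k\|^2$.*
2. *If $\xi$ is supported on $\{0\}$, then $\sum_{0\le k<K_{\max}}\|e_k\|^2\le192K_{\max}\|\xi_0\|^2$.*

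*Proof.* For a finitely supported sequence $x$ on $\mathbb Z$, let $\|x\|$ be its $\ell^2$ norm, and define

$$(\mathsf Qx)_{2t}=x_t,\qquad(\mathsf Qx)_{2t+1}=\tfrac32x_t-\tfrac12x_{t-1},\qquad(\mathsf Dx)_t=x_{t+1}-2x_t+x_{t-1}.$$

Then $(\mathsf{DQ}x)_{2t+1}=(\mathsf Dx)_t$ and $(\mathsf{DQ}x)_{2t}=-\frac12(\mathsf Dx)_{t-1}$. Hence $\|\mathsf{DQ}x\|^2=\frac54\|\mathsf Dx\|^2$.

Linear interpolation of $x$ gives a sequence of norm at most $\sqrt2\|x\|$. The sequence $\mathsf Qx$ differs from it only at odd indices $2t+1$, by $-\frac12(\mathsf Dx)_t$. Since $\|\mathsf Dx\|\le4\|x\|$,

$$\|\mathsf Q^{j+1}x\|\le\sqrt2\,\|\mathsf Q^jx\|+2(5/4)^{j/2}\|x\| .$$

Dividing by $2^{(j+1)/2}$ and summing,

$$2^{-j/2}\|\mathsf Q^jx\|\le\Big(1+\sqrt2\sum_{r\ge0}(5/8)^{r/2}\Big)\|x\|\le8\|x\|.\tag{11}$$

In item 1, $e$ coincides with $\xi$ on the grid $2^j\mathbb Z$. By (3), passing to each finer grid applies $\mathsf Q$. So (11) gives the result.

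In item 2, $e_k=\xi_0$ for all $k<2^J$, which settles the case $K_{\max}\le2^J$. Otherwise, let $x_0=x_{-1}=x_{-2}=\xi_0$, and let $x$ vanish elsewhere. The operator $\mathsf Q$ preserves these three values. It follows that $e_k=(\mathsf Q^Jx)_k$ for $k\ge0$, and (11) gives the bound $192\cdot2^J\|\xi_0\|^2$. □

**Lemma 7.** *Let $g:\mathbb Z\to\mathbb R^q$ have finitely many non-zero increments. Then*

$$\sum_{j\ge0}2^{-j}\sum_{k\in2^j\mathbb Z}\big\|g(k)-\tfrac32g(k-2^j)+\tfrac12g(k-3\cdot2^j)\big\|^2\le111\sum_k\|g(k+1)-g(k)\|^2 .$$

*Proof.* Introduce the slopes $\sigma_j(t)=2^{-j}\big(g(2^j(t+1))-g(2^jt)\big)$, and set

$$\begin{gathered}E_j=2^j\sum_t\|\sigma_j(t)\|^2,\qquad D_j^2=2^j\sum_t\|\sigma_j(t)-\sigma_j(t-1)\|^2,\\W_j^2=2^j\sum_t\|\sigma_j(t)-\sigma_{j+1}(\lfloor t/2\rfloor)\|^2 .\end{gathered}$$

The slope $\sigma_{j+1}(t)$ is the average of $\sigma_j(2t)$ and $\sigma_j(2t+1)$. Hence $W_j^2=E_j-E_{j+1}$, and $\sum_jW_j^2\le E_0$.

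Write $\sigma_j(t)$ as $\sigma_{j+1}(\lfloor t/2\rfloor)$ plus a remainder. The triangle inequality gives $D_j\le2^{-1/2}D_{j+1}+2W_j$. Since $D_j\le2\sqrt{E_0}$ for all $j$, iteration yields $D_j\le2\sum_{r\ge0}2^{-r/2}W_{j+r}$. By Young's convolution inequality, $\sum_jD_j^2\le49E_0$.

Finally, $(1,-\frac32,0,\frac12)=(1,-2,1,0)+\frac12(0,1,-2,1)$. Term $j$ of the left-hand side is therefore at most $\frac94D_j^2$. □

**Lemma 8.** *Let $U$ be a unit vector, $y(z)=\langle U,\rho(z)\rangle$ and $\alpha\ge1$. If $y(z)<1/2$, then $w\stackrel{\rm def}=\alpha\nabla y(z)-z/4$ has norm at least $1/8$.*

*Proof.* Let $r=\sqrt{1+\|z\|^2}$. Then $\nabla y=(U-y\rho(z))/r$ has norm at most $1/r$, and

$$\langle w,U\rangle=\alpha(1-y^2)/r-yr/4 .$$

This is at least $1/8$ when $y\le-1/2$, and also when $|y|<1/2$ and $r\le2$.

In the remaining case $|y|<1/2$ and $r>2$. Then $\|z\|\ge\sqrt3$, and the cosine of the angle between $U$ and $z$ is at most $1/\sqrt3$ in absolute value. The component of $w$ orthogonal to $z$ thus has norm at least $0.8\,\alpha/r$. Also $\|w\|\ge\sqrt3/4-\alpha/r$. Use the first bound if $\alpha/r\ge1/4$, and the second otherwise. □

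**Lemma 9.** *Let $\mathsf f_1,\dots,\mathsf f_n$ be smooth functions on $\mathbb R^q$ with $1/2$-Lipschitz gradients, whose mean $\mathsf f$ is bounded below. For every $v>0$, there is a model satisfying H1 and H2 with*

$$\phi(\theta)=v\theta,\quad\psi_i(\theta)=\tfrac v2\|\theta\|^2,\quad\mathsf R=0,\quad v_{\min}=v_{\max}=v,\quad L_i\le\tfrac32,\quad L_{\dot V}\le v,$$

*such that*

$$\|\bar s_i(\theta)-\theta+\nabla\mathsf f_i(\theta)\|^2\le\frac{3q}{2v},\qquad V(0)-\inf V\le v\,(\mathsf f(0)-\inf\mathsf f)+q .$$

*Proof.* The Hessian of $A_i=\|\cdot\|^2/2-\mathsf f_i$ has spectrum in $[1/2,3/2]$. The Hessian of its convex conjugate $A_i^*$ therefore has spectrum in $[2/3,2]$. Take $\Theta=\mathsf Z=\mathbb R^q$, the Lebesgue measure $\mu$, $s_i(z)=z$ and $\tilde h_i=\exp(-vA_i^*)$. Then $\mathsf T(s)=s$, and differentiation under the integral gives $\dot V=-vh$.

The posterior density is proportional to $\exp(-v[A_i^*(z)-\langle z,\theta\rangle])$. Its mode is $z_\star=\nabla A_i(\theta)=\theta-\nabla\mathsf f_i(\theta)$. For $Z$ with this density, integration by parts gives

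$$q=v\,\mathbb E\langle\nabla A_i^*(Z)-\nabla A_i^*(z_\star),Z-z_\star\rangle\ge\tfrac23v\,\mathbb E\|Z-z_\star\|^2,$$

which proves the first bound.

We use the following case of the inequality of Brascamp and Lieb (1976): a density $e^{-W}$ with $\nabla^2W\succeq\lambda\mathrm I$ has covariance at most $\mathrm I/\lambda$. The Jacobian of $\bar s_i$ equals $v\,\mathrm{Cov}(Z)$, so its spectrum lies in $[0,3/2]$. This gives the bounds on $L_i$ and $L_{\dot V}$.

Finally, $\mathcal L_i(\theta)=v\,\mathsf f_i(\theta)-\log I_i(\theta)$, where

$$I_i(\theta)=\int\exp\big(-v[A_i^*(z)+A_i(\theta)-\langle z,\theta\rangle]\big)\,\mathrm dz .$$

The bracket lies between $\|z-z_\star\|^2/3$ and $\|z-z_\star\|^2$. Hence $(\pi/v)^{q/2}\le I_i(\theta)\le(3\pi/v)^{q/2}$, and the second bound follows. □

## References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389.

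Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120.

Chen, Q., Wu, W., Zhang, H., et al. (2026). Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 39:1–38.

Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95:21–31.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS 31*.

[FIEM] *Fast Iterative Expectation Maximization* (2020). Manuscript dated March 19, 2020.

Fort, G., Gach, P., and Moulines, E. (2021). Fast Incremental Expectation Maximization for finite-sum optimization: nonasymptotic convergence. arXiv:2012.14670.

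Fort, G. and Moulines, E. (2023). Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. arXiv:2301.00631.

Fort, G., Moulines, E., and Wai, H.-T. (2020). A Stochastic Path-Integrated Differential EstimatoR Expectation Maximization algorithm. arXiv:2012.01929.

Giles, M. B. (2015). Multilevel Monte Carlo methods. *Acta Numerica*, 24:259–328.

Harten, A. (1996). Multiresolution representation of data: a general framework. *SIAM J. Numer. Anal.*, 33:1205–1256.

Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, pages 58–67. Springer.

Hu, Y., Chen, X., and He, N. (2021). On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS 34*.

Hu, Y., Wang, J., Chen, X., and He, N. (2024). Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. Preprint.

Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102:1–15.

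Karimi, B., Wai, H.-T., Moulines, E., and Lavielle, M. (2019). On the global convergence of (fast) incremental Expectation Maximization methods. arXiv:1910.12521.

Liu, Y. and Davanloo Tajbakhsh, S. (2023). Stochastic optimization algorithms for problems with controllable biased oracles. arXiv:2306.07810.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, pages 355–368. Springer.

Neyman, J. (1938). Contribution to the theory of sampling human populations. *J. Amer. Statist. Assoc.*, 33:101–116.

Peng, Y., Tang, Z., and Jia, W. (2026). Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

Wu, W., Zhang, H., Chen, Q., et al. (2026). Matching randomized bounds for finite-sum nonconvex-concave optimization. arXiv:2610.16991.

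Zhou, D., Xu, P., and Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811.
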